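# Sharp Learning Rates for Regularized Least Square Regression with Weakly Measurable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a bounded kernel whose reproducing kernel Hilbert space consists of Borel functions. The space need not be separable and the kernel need not be jointly measurable, so errors are measured in outer probability. We assume noise of finite variance and a source condition of order $0<r\le1$. We introduce a defect $\Delta_m$, which measures how large a function vanishing almost everywhere can be on $m$ sample points. Regularized least squares attains the rate $m^{-r/(2r+1)}+\Delta_m^{r/(r+1)}$, and a pruned version attains $m^{-r/(2r+1)}+\Delta_m^{r}$. Using the axiom of choice, we construct kernels with prescribed defect for which the first rate is optimal over all choices of the regularization parameter and the second is optimal over all estimators. In particular, the rate $m^{-r/(2(r+1))}$ of Sun and Wu holds when $\Delta_m=O(m^{-1/2})$, is exact for a kernel with $\Delta_m\asymp m^{-1/2}$, and can fail when $\Delta_m\asymp m^{-\alpha}$ with $\alpha<1/2$.

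**Keywords:** regularized least square regression, integral operator, non-separable reproducing kernel Hilbert space, minimax lower bound, measurability.

## 1 Introduction

Let $X$ be a metric space, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The space $X$ carries its Borel $\sigma$-algebra, and products carry product $\sigma$-algebras. Given a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, the regularized least square estimator is

$$f_{z,\gamma}=\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

We call $K$ *weakly measurable* if every $f\in\mathcal H$ is a Borel function. Throughout the paper, $K$ is weakly measurable and $K(x,x)\le1$. The integral operator $L_Kf(x)=\int K(x,t)f(t)\,d\rho_X(t)$ is then a positive operator on $L^2_{\rho_X}$. For $0<r\le1$, let $\mathcal P_r$ be the set of all $\rho$ such that

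$$f_\rho=L_K^rg\ \text{ for some } g \text{ with }\|g\|_{\rho_X}\le1,\qquad \int_Z(y-f_\rho(x))^2d\rho\le1 .$$

Sun and Wu [14] extended the integral operator method to this generality. Their only measurability hypothesis, Assumption 2, concerns one function of $\mathcal H$ at a time. They allow the space

$$\mathcal H_0(\mu)=\{h\in\mathcal H: h=0\ \ \mu\text{-a.e.}\},\qquad\mu=\rho_X,$$

to be nontrivial, show that the isometry property of $L_K^{1/2}$ survives, and identify this property as the essence of the method. Their Theorem 1.1 states the rate $m^{-r/(2(r+1))}$ for $\gamma=m^{-1/(2(r+1))}$.

For separable spaces the faster capacity independent rate $m^{-r/(2r+1)}$ is well known, as are capacity dependent refinements and lower bounds; see [4, 6, 9, 12]. Conditions for separability are given in [10], and integral operators of jointly measurable kernels are studied in [13]. One might therefore expect the exponent in [14] to be a loss in the proof. We show that, in the generality of [14], the best rate depends on a property of $\mathcal H_0(\mu)$ that $L_K$ does not see.

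Write $\|h\|_{\mathbf x}^2=\frac1m\sum_ih(x_i)^2$. Let $\Delta_m(\mu)$ be the least $\Delta\ge0$ such that, for all $\mathbf x\in X^m$ outside a $\mu^m$-null set,

$$\|h\|_{\mathbf x}^2\le\Delta\|h\|_K^2\qquad\text{for every }h\in\mathcal H_0(\mu).\tag{1.2}$$

The *defect* of $K$ is $\Delta_m=\sup_\mu\Delta_m(\mu)$, the supremum being over all probability measures on $X$. It is zero if $\mathcal H$ is separable and at most $1/m$ if $K$ is jointly measurable.

An *estimator* is any map $\hat f$ from $Z^m$ to the Borel functions on $X$. A statement holds *with probability $1-\delta$* if it holds on a measurable set of at least that probability. Accordingly, with a star denoting outer measure, we put

$$\operatorname{err}_m(\hat f,\rho)=\inf\big\{\varepsilon>0:(\rho^m)^*\{\|\hat f(z)-f_\rho\|_{\rho_X}>\varepsilon\}\le\tfrac1{10}\big\},\qquad
\mathcal E_m(r)=\inf_{\hat f}\sup_{\rho\in\mathcal P_r}\operatorname{err}_m(\hat f,\rho).$$

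Let $\mathcal R_m(r)$ be the same infimum over the estimators $f_{z,\gamma(z)}$, where $\gamma(z)>0$ may depend on the data in any way.

Outer measure is the relevant notion here. The measure $\rho^m$ can be extended so that a given set becomes an event whose probability is its outer measure, and the $z_i$ remain independent with law $\rho$ under the extension.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for every weakly measurable kernel with $K(x,x)\le1$, every $0<r\le1$ and all $m\ge m_0(r)$,*

$$\mathcal R_m(r)\le C\Big(m^{-\frac r{2r+1}}+\Delta_m^{\frac r{r+1}}\Big),\qquad \mathcal E_m(r)\le C\Big(m^{-\frac r{2r+1}}+\Delta_m^{r}\Big).$$

Both bounds are sharp in terms of the defect. The two monotonicity conditions in the next theorem are satisfied by the defect of every kernel.

**Theorem 1.2.** *Let $b_m\in(0,\frac12]$ be nonincreasing, with $mb_m$ nondecreasing. There is a weakly measurable kernel on $[0,1]$, with $K(x,x)\le1$ and $\Delta_m=b_m$ for $m\ge2$, which has the following properties for every $0<r\le1$.*

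*(i) There are absolute constants $c>0$ and $m_1$ such that, for $m\ge m_1$,*

$$\mathcal R_m(r)\ge c\Big(m^{-\frac r{2r+1}}+b_m^{\frac r{r+1}}\Big),\qquad \mathcal E_m(r)\ge c\Big(m^{-\frac r{2r+1}}+b_m^{r}\Big).$$

*(ii) For every positive sequence $\varepsilon_m\to0$ there is a single $\rho\in\mathcal P_r$ such that, for infinitely many $m$,*

$$(\rho^m)^*\Big\{\inf_{\gamma>0}\|f_{z,\gamma}-f_\rho\|_{\rho_X}\ge\varepsilon_mb_m^{\frac r{r+1}}\Big\}\ge\frac13 .$$

*All distributions used in these lower bounds have $y\in\{-1,1\}$.*

Taking $b_m=\frac12m^{-\alpha}$ gives two conclusions; see Corollary 4.5.

**Claim 1:** For the kernel with $\alpha=1/2$, the rate $m^{-r/(2(r+1))}$ of [14] is the exact worst-case rate of the optimally tuned algorithm (1.1), for every $0<r\le1$. For $\alpha<1/2$ this rate fails at a fixed $\rho$, so Theorem 1.1 of [14] needs a further hypothesis. The hypothesis $\Delta_m(\rho_X)=O(m^{-1/2})$ suffices.

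**Claim 2:** For the kernels with $0<\alpha<\frac{r+1}{2r+1}$, the algorithm (1.1) misses the minimax rate by a power of $m$, however $\gamma$ is chosen.

The step of [14] that needs more is the application of its Lemma 4.2. It integrates $K(x_i,x_j)$ over pairs of sample points, and weak measurability does not make this function measurable. The step is valid for jointly measurable kernels, in particular for those used in practice.

Finally, some decay of the defect is necessary for every space containing the constants.

**Theorem 1.3.** *Suppose that $\mathcal H$ contains the constant function $\mathbf 1$. Then for all $m,N\ge1$,*

$$\Delta_N\le36\,\|\mathbf 1\|_K^2\,\mathcal E_m(\tfrac12)^2+\frac{10m^2}N .$$

*Hence $\mathcal E_m(\frac12)\to0$ if and only if $\Delta_m\to0$. Likewise, $\mathcal E_m(\frac12)=O(m^{-a})$ for some $a>0$ if and only if $\Delta_m=O(m^{-\alpha})$ for some $\alpha>0$.*

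It has long been known that uniform laws of large numbers can fail for lack of measurability. Durst and Dudley [5] gave such an example of VC dimension one under the continuum hypothesis, and Talagrand [15] developed the general theory. Blumer et al. [2] turned that example into a consistent learning rule that fails, and the continuum hypothesis was recently removed from this result in [3]. Pestov [11] showed under Martin's axiom that a suitable rule nevertheless learns every VC class of Borel sets from noise-free data. These works concern whether convergence or learning takes place. To our knowledge, the intermediate rates, the separation in Claim 2 and the pruned estimator are new. We use no axioms beyond ZFC.

Section 2 studies the defect and constructs the kernels. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.2 and 1.3. The proof of one standard estimate is given in the Appendix.

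## 2 The defect of a kernel

Fix an orthonormal basis $\{e_i\}_{i\in I}$ of $\mathcal H$, independent of any measure. For $J\subset I$, let $V_J$ be the closed span of $\{e_i\}_{i\in J}$ and let $P_J$ be the orthogonal projection onto it. Then $P_JP_{J'}=P_{J\cap J'}$. For a probability measure $\mu$ on $X$, put

$$I_\mu=\{i\in I:\|e_i\|_\mu>0\}.$$

**Lemma 2.1.** *Let $V=V_{I_\mu}$ and $P=P_{I_\mu}$. The set $I_\mu$ is countable and $V^\perp\subset\mathcal H_0(\mu)$, so $\|f\|_\mu=\|Pf\|_\mu$ for all $f\in\mathcal H$. Moreover, $\Delta_m(\mu)$ is unchanged if $\mathcal H_0(\mu)$ is replaced by $V^\perp$ in (1.2).*

*Proof.* Since $\sum_ie_i(x)^2=K(x,x)\le1$, every finite sum of the numbers $\|e_i\|_\mu^2$ is at most $1$. Thus $I_\mu$ is countable. The space $\mathcal H_0(\mu)$ is closed and contains $e_i$ for $i\notin I_\mu$. Hence

$$\mathcal H_0(\mu)=(\mathcal H_0(\mu)\cap V)\oplus V^\perp.$$

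The first summand has a countable dense subset, and norm convergence implies pointwise convergence. So all its members vanish outside one $\mu$-null set, and almost surely this summand contributes nothing to $\|h\|_{\mathbf x}$. $\square$

**Proposition 2.2.** *The following assertions hold.*

*(a) $\Delta_m\le1$, the sequence $\Delta_m$ is nonincreasing, and $m\Delta_m$ is nondecreasing.*

*(b) If $\mathcal H$ is separable, then $\Delta_m=0$.*

*(c) If $K$ is jointly measurable, then $\Delta_m\le1/m$.*

*Proof.* (a) The bound follows from $|h(x)|\le\|h\|_K$. Averaging (1.2) over the $m$-point subsamples of an $(m+1)$-point sample gives $\Delta_{m+1}\le\Delta_m$. By Fubini's theorem, almost every $m$-tuple extends to an $(m+1)$-tuple satisfying (1.2) with $\Delta_{m+1}$. This gives $m\Delta_m\le(m+1)\Delta_{m+1}$.

(b) As in Lemma 2.1, all members of $\mathcal H_0(\mu)$ vanish outside one null set.

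(c) The kernel of $V^\perp$ is $K^\perp(x,t)=K(x,t)-\sum_{i\in I_\mu}e_i(x)e_i(t)$, which is jointly measurable. For each $x$, the function $K^\perp(x,\cdot)$ vanishes $\mu$-a.e. By Fubini's theorem, almost surely $K^\perp(x_i,x_j)=0$ for all $i\ne j$. The vectors $K^\perp(x_i,\cdot)$ are then orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_ih(x_i)^2\le\|h\|_K^2$ for all $h\in V^\perp$. $\square$

To obtain larger defects we combine two classical devices: the polynomial construction of $d$-wise independent random variables (see Joffe [8]) and the transfinite recursion used to build Bernstein sets.

Let $\mathbb T=\mathbb R/\mathbb Z$, with Haar measure $\lambda$. For $d\ge2$ and $u=(u_0,\dots,u_{d-1})\in\mathbb T^d$, put

$$\tau_k(u)=\sum_{i=0}^{d-1}k^iu_i,\qquad E_u=\{\tau_k(u):1\le k\le5d^2\}.$$

For distinct $k_1,\dots,k_d$, the map

$$u\longmapsto(\tau_{k_1}(u),\dots,\tau_{k_d}(u))\tag{2.1}$$

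is an endomorphism of $\mathbb T^d$ given by a nonsingular integer Vandermonde matrix. It is therefore onto, finite-to-one and measure preserving.

**Lemma 2.3.** *There is a set $U_d\subset\mathbb T^d$ which meets every Borel set of positive measure and for which the sets $E_u$, $u\in U_d$, are pairwise disjoint.*

*Proof.* Enumerate the Borel sets of positive measure as $B_\xi$, $\xi<\mathfrak c$, where $\mathfrak c$ is the cardinality of the continuum. We choose one $u\in B_\xi$ at each stage $\xi$.

The sets $E_u$ chosen before stage $\xi$ contain fewer than $\mathfrak c$ points in all. Fix $u_1,\dots,u_{d-1}$ so that the corresponding section of $B_\xi$ has positive measure, and hence cardinality $\mathfrak c$. For each point $t$ already used and each $k$, the equation $\tau_k(u)=t$ excludes one value of $u_0$. So some $u\in B_\xi$ has $E_u$ disjoint from all earlier sets. $\square$

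Let $\Pi_d$ be the partition of $\mathbb T$ into the sets $E_u$, $u\in U_d$, and the singletons of the remaining points. We call its members *cells*. All cells are finite.

**Example 1.** Let $(b_m)$ be as in Theorem 1.2. Let $X$ be the disjoint union of circles $X_{d,j}=\mathbb T$, for $d\ge2$ and $j\ge1$, where $X_{d,j}$ is partitioned by $\Pi_d$. Define $K(x,t)=0$ for points on different circles, and

$$K(x,t)=2^{-j}+b_d\,\mathbf 1\{x\text{ and }t\text{ lie in the same cell}\},\qquad x,t\in X_{d,j}.\tag{2.2}$$

Then $K(x,x)\le1$. The space $\mathcal H$ is the orthogonal sum of spaces on the individual circles. The space on $X_{d,j}$ consists of the functions

$$f=c+\sum_{E\in\Pi_d}a_E\mathbf 1_E,\qquad\|f\|_K^2=2^jc^2+b_d^{-1}\sum_Ea_E^2<\infty.\tag{2.3}$$

The representation is unique, because countably many cells cannot cover a circle. Each $f\in\mathcal H$ is constant on each circle outside a countable set, so $K$ is weakly measurable.

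The space $X$ is Borel isomorphic to $[0,1]$. None of our statements involves the topology, so the example can be transported to $[0,1]$.

**Proposition 2.4.** *The kernel of Example 1 has $\Delta_m=b_m$ for $m\ge2$.*

*Proof.* Fix $\mu$. We first show that, almost surely, every $\mu$-null cell on $X_{d,j}$ contains $x_i$ for at most $d$ indices $i$.

Points of a null cell are not atoms of $\mu$, and sample points that are not atoms are almost surely distinct. So $d+1$ sample points in one null cell would form an element of the compact set

$$\{(\tau_{k_0}(u),\dots,\tau_{k_d}(u)):u\in\mathbb T^d,\ \ 1\le k_0,\dots,k_d\le5d^2\text{ distinct}\}.$$

Since (2.1) is finite-to-one, the first $d$ coordinates of such an element leave finitely many possibilities for the last. By Fubini's theorem, this set is null for the $(d+1)$-fold product of the nonatomic part of $\mu$. There are countably many circles, so the assertion follows.

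Apply Lemma 2.1 to the basis formed by the normalized indicators of circles and cells. Almost surely no sample point lies on a null circle. For $h\in V^\perp$, formula (2.3) therefore gives

$$\|h\|_{\mathbf x}^2\le\sup_{d\ge2}\frac{b_d\min(d,m)}m\,\|h\|_K^2\le b_m\|h\|_K^2,$$

where we used both monotonicity conditions.

Conversely, let $\mu$ be Haar measure on $X_{m,1}$. By (2.1) and Lemma 2.3, every Borel set of full $\mu^m$-measure contains $\mathbf x=(\tau_1(u),\dots,\tau_m(u))$ for some $u\in U_m$. The unit vector $h=\sqrt{b_m}\,\mathbf 1_{E_u}\in\mathcal H_0(\mu)$ then has $\|h\|^2_{\mathbf x}=b_m$. $\square$

## 3 Regularization on coordinate subspaces

Let $\langle\cdot,\cdot\rangle_{\mathbf x}$ be the empirical inner product, where $y$ stands for the vector of labels. Put

$$\langle f,g\rangle_{\mathbf x,\gamma}=\langle f,g\rangle_{\mathbf x}+\gamma\langle f,g\rangle_K.$$

For $J\subset I$, let $f_J$ minimize the functional in (1.1) over $V_J$. Thus $f_I=f_{z,\gamma}$, and

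$$\langle f_J,v\rangle_{\mathbf x,\gamma}=\langle y,v\rangle_{\mathbf x}\qquad\text{for all }v\in V_J.\tag{3.1}$$

We measure the correlation left in the residual by the *score*

$$S(J)=\sup_{v\in V_J,\ \|v\|_{\mathbf x,\gamma}\le1}\langle y-f_J,v\rangle_{\mathbf x}=\sup_{v\in V_J,\ \|v\|_{\mathbf x,\gamma}\le1}\gamma\langle f_J,v\rangle_K .$$

In this section $\rho\in\mathcal P_r$, $\mu=\rho_X$, $V=V_{I_\mu}$ and $P=P_{I_\mu}$. We assume

$$0<\delta<1,\qquad m^{-\frac1{2r+1}}\le\gamma\le1,\qquad m\ge m_0(r,\delta),\tag{3.2}$$

where $m_0(r,\delta)$ is determined in the Appendix.

The space $V$ is unknown to the learner, but it is separable. The usual integral operator argument [4, 9, 12] therefore applies to it and gives the following lemma.

**Lemma 3.1.** *Under (3.2), with probability $1-\delta$, we have $\|v\|_\mu\le\sqrt2\|v\|_{\mathbf x,\gamma}$ for all $v\in V$, and*

$$\|f_{I_\mu}-f_\rho\|_\mu\le\frac{6\gamma^r}{\sqrt\delta},\qquad S(I_\mu)\le\frac{5\gamma^r}{\sqrt\delta},\qquad\|y\|_{\mathbf x}\le\sqrt{6/\delta}.$$

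The proof is in the Appendix. We now compare each of our two estimators with $f_{I_\mu}$. The comparisons are deterministic, so they require no measurability.

**Proposition 3.2.** *Under (3.2), with probability $1-\delta$,*

$$\|f_{z,\gamma}-f_\rho\|_\mu\le\frac6{\sqrt\delta}\Big(\gamma^r+\frac{\Delta_m(\mu)}\gamma\Big).$$

*Proof.* Put $\Delta=\Delta_m(\mu)$, and suppose that (1.2) and the conclusions of Lemma 3.1 hold. Write $f_{z,\gamma}=v+h$ with $v\in V$ and $h\in V^\perp$.

Comparison with $f=0$ in (1.1) gives $\|y-f_{z,\gamma}\|_{\mathbf x}\le\|y\|_{\mathbf x}$. Testing (3.1) for $J=I$ against $h$, we obtain

$$\|h\|_{\mathbf x}^2\le\Delta\|h\|_K^2=\frac\Delta\gamma\langle y-f_{z,\gamma},h\rangle_{\mathbf x}\le\frac\Delta\gamma\|y\|_{\mathbf x}\|h\|_{\mathbf x}.$$

Next test (3.1), for both $J=I$ and $J=I_\mu$, against $g=v-f_{I_\mu}\in V$. Subtracting gives $\|g\|_{\mathbf x,\gamma}^2=-\langle h,g\rangle_{\mathbf x}$, so $\|g\|_{\mathbf x,\gamma}\le\|h\|_{\mathbf x}$. Consequently

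$$\|f_{z,\gamma}-f_{I_\mu}\|_\mu=\|g\|_\mu\le\sqrt2\,\|h\|_{\mathbf x}\le\sqrt{12/\delta}\;\Delta/\gamma .$$

The result follows from Lemma 3.1 and the triangle inequality. $\square$

The term $\Delta_m(\mu)/\gamma$ appears because a null function may follow the noise on the sample. Such a function produces a large score, which allows us to remove its effect.

Call $J\subset I$ *admissible* if

$$\|h\|_{\mathbf x}^2\le\gamma\|h\|_K^2\qquad\text{for all }h\in V_J^\perp .$$

The set $I$ is always admissible. Choose an admissible $\hat J$ whose score is within $\gamma$ of the infimum over all admissible sets. We call $f_{\hat J}$ the *pruned estimator*. It is defined from the sample, the basis and $\gamma$ alone. We make no claim about the cost of computing it.

**Lemma 3.3.** *If $J$ and $J'$ are admissible, then*

$$\|P_J(f_J-f_{J'})\|_{\mathbf x,\gamma}\le2S(J)+4S(J').$$

*Proof.* Since the projections commute, $f_J-f_{J'}=g+a-a'$, where

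$$g=P_{J\cap J'}(f_J-f_{J'}),\qquad a=P_{J\setminus J'}f_J,\qquad a'=P_{J'\setminus J}f_{J'}.$$

We have $a\in V_J\cap V_{J'}^\perp$. The admissibility of $J'$ and the definition of $S(J)$ give

$$\|a\|_{\mathbf x,\gamma}^2\le2\gamma\|a\|_K^2=2\gamma\langle f_J,a\rangle_K\le2S(J)\|a\|_{\mathbf x,\gamma}.$$

Thus $\|a\|_{\mathbf x,\gamma}\le2S(J)$, and in the same way $\|a'\|_{\mathbf x,\gamma}\le2S(J')$.

Since $g\in V_J\cap V_{J'}$, equation (3.1) gives $\langle f_J-f_{J'},g\rangle_{\mathbf x,\gamma}=0$. Hence

$$\|f_J-f_{J'}\|_{\mathbf x,\gamma}^2=\langle f_J-f_{J'},a-a'\rangle_{\mathbf x,\gamma},$$

and so $\|f_J-f_{J'}\|_{\mathbf x,\gamma}\le2S(J)+2S(J')$. Finally, $P_J(f_J-f_{J'})=f_J-f_{J'}+a'$. $\square$

**Proposition 3.4.** *Assume (3.2) and $\gamma\ge\Delta_m(\mu)$. With probability $1-\delta$,*

$$\|f_{\hat J}-f_\rho\|_\mu\le60\gamma^r/\sqrt\delta .$$

*Proof.* By Lemma 2.1, the set $I_\mu$ is almost surely admissible, and then $S(\hat J)\le S(I_\mu)+\gamma$. On the event of Lemma 3.1, Lemma 3.3 gives

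$$\|f_{I_\mu}-f_{\hat J}\|_\mu=\|P(f_{I_\mu}-f_{\hat J})\|_\mu\le\sqrt2\,\big(6S(I_\mu)+4\gamma\big)\le34\sqrt2\,\gamma^r/\sqrt\delta .$$

Now add the bound for $\|f_{I_\mu}-f_\rho\|_\mu$. $\square$

*Proof of Theorem 1.1.* Take $\delta=1/10$. Apply Proposition 3.2 with $\gamma=\max\{m^{-1/(2r+1)},\Delta_m^{1/(r+1)}\}$, and Proposition 3.4 with $\gamma=\max\{m^{-1/(2r+1)},\Delta_m\}$. $\square$

## 4 Lower bounds

For $|\theta|\le1$, let $Q_\theta$ be the law on $\{-1,1\}$ with mean $\theta$. Until the proof of Theorem 1.3, $K$ is the kernel of Example 1. We begin with the algorithm (1.1).

**Lemma 4.1.** *There is an absolute constant $n_0$ with the following property. Put $w=2^{-j}$ and $b=b_m$. Suppose that the restriction of $\rho$ to $X_{m,j}\times\mathbb R$ is $p\,\lambda\otimes Q_\theta$, where*

$$mp\ge n_0,\qquad 0<\theta\le\min\Big\{\frac14,\frac b{100w}\Big\}.$$

*Then, with outer probability at least $1/3$, we have $\|f_{z,\gamma}-f_\rho\|_{\rho_X}\ge\sqrt p\,\theta/2$ for all $\gamma>0$.*

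*Proof.* Let $n_\pm$ be the number of sample points on $X_{m,j}$ with label $\pm1$, and let $n=n_++n_-$. Consider the event

$$\Omega_0=\{n\ge8,\ \ n_+-n_-\le2\theta n\}.$$

The variable $n$ is binomial with mean $mp$. Given $n$, the probability that $n_+-n_-\le\theta n$ tends to $1/2$ as $n\to\infty$, uniformly in $0\le\theta\le1/4$, by the Berry–Esseen theorem. So $\rho^m(\Omega_0)\ge1/3$ if $n_0$ is large enough.

Call a sample *aligned* if its positive points on $X_{m,j}$ lie in one cell and its negative points on $X_{m,j}$ lie in pairwise distinct other cells. We claim that every measurable $G\subset\Omega_0$ of positive measure contains an aligned sample.

By Fubini's theorem we can fix the indices that fall on $X_{m,j}$, their labels, and all the other observations, so that the resulting section of $G$ in $\mathbb T^{n_+}\times\mathbb T^{n_-}$ has positive measure. The points of $\mathbb T^{n_+}$ over which the fibre has positive measure form a Borel set of positive measure. Since $n_+\le m$, it follows from (2.1) and Lemma 2.3 that this set contains $(\tau_1(u),\dots,\tau_{n_+}(u))$ for some $u\in U_m$.

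We then choose the negative points one at a time, keeping the remaining section of positive measure. At each step only finitely many points must be avoided. This proves the claim. Hence the aligned samples in $\Omega_0$ have outer measure at least $1/3$.

Fix such a sample and put $s=m\gamma$. The problem (1.1) splits over the circles. On $X_{m,j}$ the function $f_{z,\gamma}$ equals a constant $c$ almost everywhere. Minimizing first over the coefficients $a_E$ in (2.3), we find that $c$ minimizes

$$A(c-1)^2+B(c+1)^2+\frac sw\,c^2,\qquad A=\frac{n_+}{1+n_+b/s},\quad B=\frac{n_-}{1+b/s}.$$

Therefore

$$c=\frac{A-B}{A+B+s/w},\qquad A-B\le\frac{n_+-n_-}{1+b/s}\le2\theta n .$$

If $n_+\le n_-$, then $c\le0$. If $s\ge4nw$, then $c\le\theta/2$. In the remaining case, $0<n_+-n_-\le n/2$, so $n_-\ge2$ and $n_+n_-\ge3n^2/16$. Since also $s<4nw$,

$$\frac1A-\frac1B=\frac bs\Big(1-\frac1{n_-}\Big)-\frac{n_+-n_-}{n_+n_-}\ge\frac b{8nw}-\frac{32\theta}{3n}>0,$$

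which gives $c<0$.

Thus $c\le\theta/2$ for every $\gamma>0$. As $f_\rho=\theta$ on $X_{m,j}$, a set of mass $p$, the lemma follows. $\square$

**Proposition 4.2.** *For $m\ge n_0$ we have $\mathcal R_m(r)\ge b_m^{r/(r+1)}/200$. Moreover, Theorem 1.2(ii) holds.*

*Proof.* Choose $j(m)\ge1$ so that $w_m=2^{-j(m)}$ satisfies

$$\tfrac12b_m^{1/(r+1)}<w_m\le b_m^{1/(r+1)},$$

and put $\theta_m=b_m^{r/(r+1)}/100$. Then $\theta_m\le b_m/(100w_m)$ and $\theta_mw_m^{-r}\le1/50$.

Let $\rho=\lambda\otimes Q_{\theta_m}$ on the circle $X_{m,j(m)}$. The constant $f_\rho$ is an eigenfunction of $L_K$ with eigenvalue $w_m$, so $\rho\in\mathcal P_r$. Lemma 4.1 with $p=1$ proves the first assertion.

For the second, let $p_k=2^{-k}$ for $k\ge1$. Choose $m_1<m_2<\cdots$ with $m_kp_k\ge n_0$ and $\varepsilon_{m_k}\le p_k^{3/2}/200$. Let $\rho$ equal $p_k\,\lambda\otimes Q_{p_k\theta_{m_k}}$ on the circle $X_{m_k,j(m_k)}$. The indicator of this circle is an eigenfunction with eigenvalue $p_kw_{m_k}$. Hence

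$$\|L_K^{-r}f_\rho\|_{\rho_X}^2=\sum_kp_k^{3-2r}\theta_{m_k}^2w_{m_k}^{-2r}\le1 .$$

At sample size $m_k$, Lemma 4.1 gives an error of at least $p_k^{3/2}\theta_{m_k}/2\ge\varepsilon_{m_k}b_{m_k}^{r/(r+1)}$ for all $\gamma$, with outer probability at least $1/3$. $\square$

For arbitrary estimators we use Le Cam's comparison of a distribution with a mixture (see [16]). The mixture consists of distributions with atoms on a random finite set, which imitate a continuous distribution until an atom is drawn twice. This idea is familiar from distribution-free inference; see for example [1]. The next lemma allows the mixing parameter to be taken from a nonmeasurable set.

**Lemma 4.3.** *Let $(\Omega,\pi)$ be a probability space, let $t\mapsto\rho_t$ be a measurable family of probability measures on $Z$, and let $U\subset\Omega$ satisfy $\pi^*(U)\ge9/10$. Suppose that $\int\rho_t^m\,d\pi(t)$ is within $1/10$ of $\rho^m$ in total variation. Then for every measurable $G$ with $\rho^m(G)\ge9/10$ there is $t\in U$ with $\rho_t^m(G)>1/2$.*

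*Proof.* The function $F(t)=\rho_t^m(G)$ is measurable, and $\int F\,d\pi\ge8/10$. If $F\le1/2$ on $U$, then $\pi\{F\le1/2\}\ge9/10$. This gives $\int F\,d\pi\le6/10$, a contradiction. $\square$

**Proposition 4.4.** *For $m\ge2$,*

$$\mathcal E_m(r)\ge\max\Big\{\frac{b_m^r}{36},\ \frac1{24}m^{-\frac r{2r+1}}\Big\}.$$

*Proof.* For the first bound we work on $X_{m,1}$. Put $b=b_m$, $\theta=b^r/6$ and $n=5m^2$. For $u\in\mathbb T^m$ define

$$\rho=\lambda\otimes Q_{\theta/2},\qquad\rho_u=\frac12\,\lambda\otimes Q_0+\frac1{2n}\sum_{k=1}^n\delta_{\tau_k(u)}\otimes Q_\theta .$$

Under $\rho$, the constants have eigenvalue $1/2$, so $\rho\in\mathcal P_r$.

If $u\in U_m$, then $f_{\rho_u}=\theta\mathbf 1_{E_u}$. Under $\rho_u$, the normalized indicators of $X_{m,1}\setminus E_u$ and $E_u$ span an invariant subspace of $L_K$, on which its matrix is

$$\frac14\begin{pmatrix}1&1\\1&1+2b\end{pmatrix}.$$

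The determinant is $b/8$ and the trace is at most $3/4$, so both eigenvalues are at least $b/6$. Hence $\|L_K^{-r}f_{\rho_u}\|\le\theta(6/b)^r\le1$, and $\rho_u\in\mathcal P_r$.

Let $u$ be uniform on $\mathbb T^m$. To generate a sample from $\rho_u$, attach to each observation a fair coin, which selects one of the two components, and a uniform index in $\{1,\dots,n\}$. The $m$ indices are distinct with probability at least $1-m^2/(2n)=9/10$. Given distinct indices, the corresponding points $\tau_k(u)$ are independent and uniform by (2.1), so the sample has law $\rho^m$. Thus Lemma 4.3 applies with $U=U_m$.

Suppose that $\operatorname{err}_m(\hat f,\cdot)<\theta/6$ throughout $\mathcal P_r$. There is then a measurable $G$ with $\rho^m(G)\ge9/10$ on which $\|\hat f-\theta/2\|_\lambda\le\theta/6$, and hence $\|\hat f\|_\lambda\ge\theta/3$. Choose $u\in U_m$ with $\rho_u^m(G)>1/2$. On $G$, the error under $\rho_u$ is at least $\theta/(3\sqrt2)>\theta/6$. This contradiction proves the first bound.

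The second bound is the standard argument of Assouad [16]. Now put $n=\lceil m^{1/(2r+1)}\rceil$ and $\theta=n^{-r}/4$. Let $\rho_X$ be uniform on points $t_1,\dots,t_n$ taken from distinct circles with $j=1$. For $\omega\in\{-1,1\}^n$, let the label at $t_i$ have law $Q_{\theta\omega_i}$. Here $L_K$ is diagonal with entries at least $1/(2n)$, so these distributions belong to $\mathcal P_r$. They have finite support, so no question of measurability arises.

Changing one sign gives two sample laws with Kullback–Leibler divergence

$$\frac mn\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2m}n\le\frac3{16}.$$

By Pinsker's inequality their total variation distance is less than $1/3$. Let $W$ be the fraction of indices $i$ with $\omega_i\hat f(t_i)\le0$. The average of $\mathbb EW$ over $\omega$ is therefore at least $1/3$. For some $\omega$ we then have $W\ge1/9$ with probability at least $1/4$. On that event the error is at least $\theta/3\ge m^{-r/(2r+1)}/24$. $\square$

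Since $\mathcal R_m(r)\ge\mathcal E_m(r)$, Propositions 2.4, 4.2 and 4.4 together prove Theorem 1.2. We return to a general kernel.

*Proof of Theorem 1.3.* Let $\varepsilon>\mathcal E_m(\frac12)$, and choose $\hat f$ with $\operatorname{err}_m(\hat f,\cdot)<\varepsilon$ on $\mathcal P_{1/2}$. By the isometry property [14, Proposition 3.3], this class contains every distribution with labels $\pm1$ whose regression function lies in the unit ball of $\mathcal H$. Put

$$s=1/\|\mathbf 1\|_K\le1,\qquad\beta=6\varepsilon/s,\qquad n=5m^2.$$

Fix $\mu$, and let $B_0$ be the unit ball of $\mathcal H_0(\mu)$. We claim that the set

$$D=\{t\in X^n:\text{some }h\in B_0\text{ satisfies }h(t_i)\ge\beta\text{ for all }i\}$$

is $\mu^n$-null.

Suppose not. Then $\beta\le1$. Covering $[\beta,1]^n$ by finitely many small cubes, we find $v\in[\beta,1]^n$ such that

$$U=\Big\{t\in X^n:\text{some }h\in B_0\text{ satisfies }|h(t_i)-v_i|\le\frac1{10m}\text{ for all }i\Big\}$$

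has positive outer measure. Approximate a measurable envelope of $U$ by a finite disjoint union of measurable boxes. This yields a box $A_1\times\dots\times A_n$ of positive measure in which the envelope has relative measure at least $9/10$. With $\nu_i=\mu(\cdot\mid A_i)$ and $\pi=\nu_1\otimes\dots\otimes\nu_n$, we have $\pi^*(U)\ge9/10$.

Let $\nu=\frac1n\sum_i\nu_i$ and $q_i=\beta/(2v_i)\le1/2$. Define

$$\rho=\nu\otimes Q_{3\varepsilon},\qquad\rho_t=\frac1n\sum_{i=1}^n\big[(1-q_i)\,\nu_i\otimes Q_0+q_i\,\delta_{t_i}\otimes Q_{sv_i}\big].$$

The constant function $3\varepsilon$ has norm $\beta/2$, so $\rho\in\mathcal P_{1/2}$.

Since $q_isv_i=3\varepsilon$, the $i$th bracket has average $\nu_i\otimes Q_{3\varepsilon}$ under $\pi$. Generate each observation by first choosing its index $i$. Given $m$ distinct indices, the sample has the same law under $\int\rho_t^m\,d\pi$ as under $\rho^m$. The indices are distinct with probability at least $9/10$, so Lemma 4.3 applies.

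Let $G$ be a measurable set with $\rho^m(G)\ge9/10$ on which $\|\hat f-3\varepsilon\|_\nu\le\varepsilon$. Choose $t\in U$ with $\rho_t^m(G)>1/2$, and let $h\in B_0$ witness that $t\in U$. Obtain $\rho'$ from $\rho_t$ by replacing each $Q_{sv_i}$ with $Q_{sh(t_i)}$. This changes the law of the sample by at most $1/10$ in total variation, so $(\rho')^m(G)>4/10$.

Because $h=0$ $\nu$-a.e., the regression function of $\rho'$ is $sh$. Thus $\rho'\in\mathcal P_{1/2}$. But $\rho'_X\ge\nu/2$, so on $G$

$$\|\hat f-sh\|_{\rho'_X}\ge\|\hat f\|_\nu/\sqrt2\ge\sqrt2\,\varepsilon .$$

This contradicts the choice of $\hat f$ and proves the claim.

For almost every $\mathbf x\in X^N$, no $n$-point subsample belongs to $D$. For such $\mathbf x$, every $h\in B_0$ satisfies $|h(x_i)|\ge\beta$ for fewer than $2n$ indices. As $|h|\le1$, we get

$$\Delta_N(\mu)\le\beta^2+2n/N.$$

Taking the supremum over $\mu$ and letting $\varepsilon\downarrow\mathcal E_m(\frac12)$ proves the inequality.

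If $\mathcal E_m(\frac12)\to0$, let first $N\to\infty$ and then $m\to\infty$ to obtain $\Delta_N\to0$. If $\mathcal E_m(\frac12)=O(m^{-a})$, the choice $m=\lceil N^{1/(2+2a)}\rceil$ gives $\Delta_N=O(N^{-a/(1+a)})$. Both converses follow from Theorem 1.1. $\square$

The last result collects the consequences for polynomial defects and verifies Claims 1 and 2.

**Corollary 4.5.** *Let $0<r\le1$.*

*(i) If $\rho\in\mathcal P_r$ and $\Delta_m(\rho_X)=O(m^{-1/2})$, then the choice $\gamma=m^{-1/(2(r+1))}$ gives $\|f_{z,\gamma}-f_\rho\|_{\rho_X}=O(m^{-r/(2(r+1))})$ in outer probability.*

*(ii) For $0\le\alpha\le1$, the kernel of Example 1 with $b_m=\frac12m^{-\alpha}$ satisfies*

$$\mathcal R_m(r)\asymp m^{-\min\{\frac r{2r+1},\,\frac{\alpha r}{r+1}\}},\qquad\mathcal E_m(r)\asymp m^{-\min\{\frac r{2r+1},\,\alpha r\}}.$$

*In particular, $\mathcal R_m(r)\asymp m^{-r/(2(r+1))}$ for $\alpha=1/2$. For $\alpha<\frac1{2(r+1)}$, no estimator attains this rate uniformly on $\mathcal P_r$.*

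*(iii) For the same kernel with $\alpha<1/2$, there is a fixed $\rho\in\mathcal P_r$ for which no choice of $\gamma$, even a data dependent one, gives the rate in (i).*

*Proof.* Part (i) follows from Proposition 3.2, since $m^{-1/2}/\gamma=\gamma^r$. Part (ii) combines Theorems 1.1 and 1.2(i). Part (iii) follows from Theorem 1.2(ii) with $\varepsilon_m=1/\log(m+1)$. $\square$

## Appendix: Proof of Lemma 3.1

Let $\iota:\mathcal H\to L^2_\mu$ be the natural map, so that $L_K=\iota\iota^*$. Put $f_\gamma=\iota^*(L_K+\gamma)^{-1}f_\rho$. This function lies in $\mathcal H_0(\mu)^\perp\subset V$, and $f_\rho-\iota f_\gamma=\gamma(L_K+\gamma)^{-1}f_\rho$. As in [14, Proposition 4.1], it follows that

$$\|f_\rho-f_\gamma\|_\mu\le\gamma^r,\qquad\gamma\langle f_\gamma,v\rangle_K=\langle f_\rho-f_\gamma,v\rangle_\mu\quad(v\in\mathcal H).\tag{A.1}$$

The map $\varphi(x)=\sum_{i\in I_\mu}e_i(x)e_i$ is a Borel map into the separable space $V$, and $\|\varphi(x)\|_K\le1$. Set

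$$T=\mathbb E\,\varphi\otimes\varphi,\qquad\psi=(T+\gamma)^{-1/2}\varphi,\qquad\|v\|_\gamma^2=\langle(T+\gamma)v,v\rangle_K=\|v\|_\mu^2+\gamma\|v\|_K^2 .$$

Then $\|\psi\|_K^2\le1/\gamma$ and $\|\mathbb E\,\psi\otimes\psi\|\le1$.

**Step 1.** We use the Bernstein inequality of Hsu, Kakade and Zhang [7]. If $M_1,\dots,M_m$ are independent copies of a centered symmetric random matrix $M$ with $\lambda_{\max}(M)\le1$, $\|\mathbb EM^2\|\le\sigma^2$ and $\operatorname{tr}\mathbb EM^2\le\sigma^2k$, then for $t>0$,

$$\operatorname{Prob}\Big\{\lambda_{\max}\Big(\frac1m\sum_iM_i\Big)>\sqrt{\frac{2\sigma^2t}m}+\frac t{3m}\Big\}\le\frac{kt}{e^t-t-1}.$$

The inequality extends to operators on $V$ by taking an increasing sequence of finite-dimensional compressions.

Apply it to $M=\mathbb E\,\psi\otimes\psi-\psi\otimes\psi$. Since $\mathbb EM^2\le\gamma^{-1}\mathbb E\,\psi\otimes\psi$, we may take $\sigma^2=k=1/\gamma$. For $t=m\gamma/16$, the threshold is less than $1/2$ and the probability bound is $(m/16)/(e^t-t-1)$. As $t\ge m^{2r/(2r+1)}/16$, this is at most $\delta/3$ for all $m\ge m_0(r,\delta)$, which defines $m_0$. So with probability $1-\delta/3$,

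$$\|v\|_\mu^2\le\|v\|_\gamma^2\le2\|v\|_{\mathbf x,\gamma}^2\qquad(v\in V).\tag{A.2}$$

**Step 2.** The $V$-valued random variable $\xi=(y-f_\gamma(x))\psi(x)$ satisfies $\mathbb E\|\xi\|_K^2\le(1+\gamma^{2r})/\gamma\le2/\gamma$. By (A.1), its mean is $\gamma(T+\gamma)^{-1/2}f_\gamma$.

Put $\eta=\sqrt{6/\delta}\,\gamma^r$. Since $1/(m\gamma)\le\gamma^{2r}$, Chebyshev's inequality shows that the sample mean of $\xi$ is within $\eta$ of $\mathbb E\xi$ with probability $1-\delta/3$. By (3.1), this says that for all $v\in V$,

$$|\langle f_{I_\mu}-f_\gamma,v\rangle_{\mathbf x,\gamma}|=|\langle y-f_\gamma,v\rangle_{\mathbf x}-\gamma\langle f_\gamma,v\rangle_K|\le\eta\|v\|_\gamma .$$

Together with (A.2), it gives $\|f_{I_\mu}-f_\gamma\|_{\mathbf x,\gamma}\le\sqrt2\,\eta$. Hence

$$\|f_{I_\mu}-f_\rho\|_\mu\le2\eta+\gamma^r\le6\gamma^r/\sqrt\delta .$$

For $v\in V$ with $\|v\|_{\mathbf x,\gamma}\le1$, (A.1) and (A.2) also give

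$$\gamma\langle f_{I_\mu},v\rangle_K\le\gamma^r\|v\|_\mu+\gamma\|f_{I_\mu}-f_\gamma\|_K\|v\|_K\le\sqrt2\,(\gamma^r+\eta)\le5\gamma^r/\sqrt\delta .$$

**Step 3.** Since $\mathbb Ey^2\le2$, Markov's inequality gives $\|y\|_{\mathbf x}^2\le6/\delta$ with probability $1-\delta/3$. Intersecting the three events completes the proof. $\square$
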